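# A Closed-Loop Predictor Can Make Event-Triggered Consensus Broadcast Exponentially Often

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, the long-run number of events is studied for the consensus protocol of Liu, Sun, Dou and Chen, in which each agent simulates the whole network and overwrites part of its simulation whenever a neighbor broadcasts. It is shown that the overwriting can sustain a storm: consensus is reached without Zeno behavior, yet all inter-event times tend to zero. On a strongly connected graph, the deciding quantities are growth rates $\gamma_i$ given by the Laplacian outside each agent's neighborhood. If some $\gamma_i$ is negative, no storm occurs. If all are positive and a nondegeneracy assumption holds, exponentially many events occur for regular initial prediction errors and small thresholds. The exact exponents are found under further assumptions. For arc-transitive graphs and feedback $BK=-kI$, a critical decay rate of the threshold is obtained. Below it, every solution has a positive minimum inter-event time. Above it, almost every initial error produces a storm when the threshold is small.

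**Key Words:** Multi-agent systems, Event-triggered consensus, Predictor, Inter-event time, Grounded Laplacian

## 1 Introduction

Event-triggered consensus aims at agreement with few broadcasts. Integrator agents were treated in [1], and exponentially decaying thresholds were used in [2]. General linear agents on directed graphs were considered in [3, 4], where each neighbor is predicted by an open-loop model. When such a threshold decays more slowly than the ideal closed loop, the open-loop protocol makes $O(T)$ broadcasts up to time $T$ (see Remark 1). Further protocols are surveyed in [5].

A closed-loop predictor was proposed by Liu, Sun, Dou and Chen [6]; see [7] for the journal version. Every agent runs a copy of the ideal disagreement dynamics and corrects it with the states that it receives. Consensus was proved, and a simulation showed a large saving over [4]. However, the bound on the inter-event times in [6, (31)] depends on the time and on the predictor state, which was not estimated there. This raises a question: *does the predictor still save communication in the long run?*

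Several related effects are known. Local models with partial resets were used in [8]. For discrete-time estimators sharing a bus, it was shown by example in [9] that differences between the agents' estimates can destabilize a stable design, and sufficient stability conditions were given in [10]. Zeno solutions of a state-dependent consensus trigger were found in [11]. That frequent projections replace a generator by its compression is the mechanism of the quantum Zeno effect [12]. In [13], externally imposed fast resets were shown to lead to a grounded Laplacian. In the present problem no fast resets are imposed. It has to be proved that the trigger itself creates them and never stops doing so. To our knowledge, neither this effect nor its threshold and growth rate have been established before.

In this paper, the question is answered for the protocol as stated in [6].

- Theorem 1 gives a spectral condition for all inter-event times to tend to zero. Under Assumptions 1 and 2, it is sharp except in a boundary case.
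- Theorem 2 gives the exact exponential growth rate of each agent's event count, under additional nondegeneracy conditions.
- Theorem 3 locates the boundary between linear and exponential event counts for arc-transitive graphs and $BK=-kI$. For general agents on these graphs it gives a safe design.

The exponential count already occurs for the agents, gain and decay rate used in the simulation of [6], when twelve agents form a ring and the threshold is small.

Section 2 fixes the notation. The protocol and the lemmas are given in Section 3, and the theorems are proved in Section 4. Section 5 contains examples, and conclusions are drawn in Section 6.

## 2 Notation and graph theory

The Euclidean norm is $\|\cdot\|$, the Kronecker product is $\otimes$, and $\mathbf 1$ is a vector of ones. The largest real part of an eigenvalue of $M$ is $\Lambda(M)$. The letter $\kappa$ denotes positive constants that may change from line to line. They do not depend on time, on the initial data or on the threshold amplitude $c_1$.

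The graph $\mathcal G$ has nodes $1,\dots,N$, weights $a_{ij}\ge0$ with $a_{ii}=0$, and Laplacian $\mathcal L$ with rows $l_i$. Agent $i$ receives from $\mathcal N_i=\{j:a_{ij}>0\}$. The nodes outside $\mathcal N_i\cup\{i\}$ form its *hidden set* $\mathcal H_i$. Let $\mathcal L_{-i}$ be $\mathcal L$ without row and column $i$, and let $\mathcal L_i$ be the principal submatrix of $\mathcal L$ on $\mathcal H_i$. By the Perron–Frobenius theorem, $\mathcal L_i$ has a real eigenvalue $\mu_i$ of smallest real part, with an eigenvector $v_i\ge0$.

For an undirected graph, the eigenvalues of $\mathcal L$ are $0=\lambda_1\le\lambda_2\le\dots\le\lambda_N$. A connected undirected graph with unit weights is *arc-transitive* if its automorphisms act transitively on ordered pairs of adjacent nodes. Rings, square tori and hypercubes are examples. For such a graph, all $\mu_i$ have a common value $\mu$.

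## 3 The event-triggered consensus protocol

The agents and their inputs are

$$\dot x_i=Ax_i+Bu_i,\qquad u_i=K\sum_j a_{ij}(\hat x_i-\hat x_j),\qquad x_i\in\mathbb R^n. \tag{1}$$

Let $F=BK$, $\theta_i=(x_i-x_p)_{p\ne i}$, and let $a_i^*$ be the row $(a_{ip})_{p\ne i}$. Define

$$M_i=\mathcal L_{-i}+\mathbf 1a_i^*,\qquad \Omega_i=I\otimes A+M_i\otimes F,\qquad C_i=a_i^*\otimes F.$$

With continuous communication, $\dot\theta_i=\Omega_i\theta_i$. Agent $i$ keeps a predictor $\hat\theta_i$, and $\bar\theta_i$ denotes the propagated copy of its last broadcast value. Between events,

$$\dot{\hat\theta}_i=\Omega_i\hat\theta_i,\qquad \dot{\bar\theta}_i=\Omega_i\bar\theta_i,\qquad \dot{\hat x}_i=A\hat x_i+C_i\bar\theta_i. \tag{2}$$

Let $e_j=\hat x_j-x_j$. Agent $j$ has an event at $t=0$ and whenever $\|e_j\|$ reaches $c_1e^{-\alpha t}$. Then

$$\hat x_j:=x_j,\qquad \hat\theta_{ij}:=x_i-x_j\ \text{ for all } i \text{ with } j\in\mathcal N_i,\qquad \bar\theta_j:=\hat\theta_j. \tag{3}$$

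These are equations (3)–(5) and (9)–(11) of [6]. At simultaneous events, the last assignment in (3) is made after the others. All signals are right-continuous.

**Assumption 1.** The graph is strongly connected and no $\mathcal H_i$ is empty. Moreover, $\alpha>0$, and $A+\lambda F+\alpha I$ is Hurwitz for every nonzero eigenvalue $\lambda$ of $\mathcal L$.

The second sentence is the design condition of [6]. Agent $i$ does not know the initial states of its hidden agents, so it starts with an *initial error*

$$w_i=\big(\hat\theta_{ip}(0)-\theta_{ip}(0)\big)_{p\in\mathcal H_i}.$$

**Definition 1.** Let $E_i(T)$ be the number of events of agent $i$ in $[0,T]$. Let the *age* $\sigma_i(t)$ be the time since its last event in $[0,t]$. A solution is a *storm* if $\sigma_i(t)\to0$ for every $i$.

Let $\eta_i$, $z_i$ and $\bar z_i$ be $e_i$, $\hat\theta_i-\theta_i$ and $\bar\theta_i-\theta_i$, each multiplied by $e^{\alpha t}/c_1$. Put $G_i=\Omega_i+\alpha I$. By (1), $\dot\theta_i=\Omega_i\theta_i+W_ie$ for a constant matrix $W_i$. Hence, between events,

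$$\begin{aligned}
\dot z_i&=G_iz_i-W_i\eta,\qquad \dot{\bar z}_i=G_i\bar z_i-W_i\eta,\\
\dot\eta_i&=C_i\bar z_i+(A+\alpha I)\eta_i-(l_i\otimes F)\eta,\qquad \|\eta_i\|\le1.
\end{aligned} \tag{4}$$

Write $z_i=(y_i,h_i)$, where $y_i$ is indexed by $\mathcal N_i$ and $h_i$ by $\mathcal H_i$. An event of $j\in\mathcal N_i$ sets $y_{ij}$ to zero, whereas $h_i$ is continuous. Initially $z_i(0)=(0,w_i/c_1)$. Since $a_{ip}=0$ on $\mathcal H_i$, the hidden diagonal block of $G_i$ and its growth rate are

$$D_i=I\otimes(A+\alpha I)+\mathcal L_i\otimes F,\qquad \gamma_i=\Lambda(D_i). \tag{5}$$

The eigenvalues of $M_i$ are the nonzero eigenvalues of $\mathcal L$ [6, proof of Lemma 3]. Thus $G_i$ is Hurwitz under Assumption 1, but $D_i$ need not be.

**Lemma 1.** *Let $t$ be an event of agent $i$, let $\tau\le\infty$ be the time to its next event, and put $q=n(N-1)$. Then*

$$\min\{\tau,1\}^{r+1}\,\|C_iG_i^rz_i(t)\|\le\kappa,\qquad 0\le r<q, \tag{6}$$

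$$1\le\kappa\big(\tau+\tau\|C_iz_i(t)\|+\tau^2\|z_i(t)\|\big)\qquad\text{if }\tau\le1. \tag{7}$$

*There is no Zeno behavior. If $z_i$ is bounded, agent $i$ has a positive minimum inter-event time. Under Assumption 1, $\theta_i(t)=O(e^{-\alpha t})$.*

*Proof.* Let $\tau'=\min\{\tau,1\}$. Since $\eta_i(t)=0$ and $\bar z_i(t)=z_i(t)$, equation (4) gives

$$\Big\|\eta_i(t+s)-\int_0^sC_ie^{G_iu}z_i(t)\,du\Big\|\le\kappa s,\qquad 0\le s<\tau'.$$

Letting $s\uparrow\tau$ gives (7).

The same estimate shows that $f(s)=\int_0^{\tau's}C_ie^{G_iu}z_i(t)\,du$ is bounded by $\kappa$ on $[0,1]$. Each entry of $f$ solves a monic linear differential equation of order $q+1$ whose coefficients are continuous in $\tau'\in[0,1]$. The maximum modulus of a solution on $[0,1]$ is continuous in $\tau'$ and in the initial data, and it is positive for nonzero data. By compactness, $\|f^{(r+1)}(0)\|\le\kappa$ for $r<q$, which is (6).

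Jumps do not increase $\|z_i\|$, so $\|z_i(t)\|\le(1+\|z_i(0)\|)e^{\kappa t}$. Both claims on event times now follow from (7). The last claim follows from $\|e_j\|\le c_1e^{-\alpha t}$ and the Hurwitz property of $G_i$. ∎

**Remark 1.** Lemma 1 confirms the consensus and the absence of Zeno behavior stated in [6]. For comparison, the open-loop predictor of [4] omits $C_i\bar\theta_i$ from (2). Then $\dot e_i=Ae_i-Bu_i=O(e^{-\alpha t})$, so $\dot\eta_i$ is bounded and $E_i(T)=O(T)$.

**Assumption 2.** $\ker F^2=\ker F$. For every $i$ with $\gamma_i>0$, the eigenvalue $\mu_i$ is algebraically simple, and $\Lambda(A+\lambda F)<\Lambda(A+\mu_iF)$ for every other eigenvalue $\lambda$ of $\mathcal L_i$.

**Remark 2.** The kernel condition holds for the Riccati gains $K=-cB^TP$ of [6], since $F$ is then similar to a symmetric matrix. The spectral condition holds in the following two cases.

- The graph is undirected and $A+\lambda F+\alpha I$ is Hurwitz for all $\lambda\in[\lambda_2,\lambda_N]$. By Cauchy interlacing, at most one eigenvalue of $\mathcal L_i$, the smallest, lies outside this interval.
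- $F=-kI$ with $k>0$, and each $\mathcal H_i$ induces a strongly connected subgraph. This follows from the Perron–Frobenius theorem.

Let Assumptions 1 and 2 hold, and let $\gamma_i>0$. Put $A_i=A+\mu_iF+\alpha I$. Let $\mathcal X_i$ be the real spectral subspace of $A_i$ for the eigenvalues with real part $\gamma_i$. The corresponding subspace of $D_i$ is $\mathcal U_i=v_i\otimes\mathcal X_i$. Write $h=h^u+h^s$, with $h^u\in\mathcal U_i$ and $h^s$ in the complementary spectral subspace. Finally, define

$$[z]_i=\max_{0\le r<q}\|C_iG_i^rz\|,\qquad \beta_{ij}=\sum_{p\in\mathcal H_i}a_{jp}v_{ip},\qquad b_i=\sum_{j\in\mathcal N_i}a_{ij}\beta_{ij}.$$

The next lemma shows that the trigger always sees the dominant hidden mode.

**Lemma 2.** *In this setting, $b_i>0$. For $0\ne\xi\in\mathcal X_i$, the function $s\mapsto F^2e^{A_is}\xi$ is not identically zero, and $[(0,v_i\otimes\xi)]_i>0$.*

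*Proof.* Follow a path of information flow from the support of $v_i$ to node $i$. If $p'\in\mathcal H_i$ and $a_{p'p}v_{ip}>0$, then row $p'$ of $\mathcal L_iv_i=\mu_iv_i$ forces $v_{ip'}>0$. So the path stays in the support until it leaves $\mathcal H_i$. It then enters a node $j\in\mathcal N_i$ with $\beta_{ij}>0$. Thus $b_i>0$.

Direct computation gives

$$G_i(0,v_i\otimes\xi)=\big((-\beta_{ij}F\xi)_{j\in\mathcal N_i},\ v_i\otimes A_i\xi\big),\qquad C_iG_i(0,v_i\otimes\xi)=-b_iF^2\xi. \tag{8}$$

If either remaining claim fails, then $FA_i^r\xi=0$ for all $r\ge0$. For the first claim this follows by differentiation. For the second it follows from the Cayley–Hamilton theorem and induction with (8).

The complex span of the vectors $A_i^r\xi$ then contains an eigenvector of $A_i$ in $\ker F$, whose eigenvalue has real part $\gamma_i>0$. It is also an eigenvector of every $A+\lambda F+\alpha I$, with the same eigenvalue. This contradicts Assumption 1. ∎

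**Definition 2.** The initial error $w_i$ is *regular* if $w_i^u\neq0$ and $[(0,e^{D_it}w_i)]_i>0$ for all $t\ge0$.

**Lemma 3.** *In the same setting, every nonzero vector of $\mathcal U_i$ is regular. Almost every $w_i$ is regular if $\operatorname{rank}F\ge2$, or $\dim\mathcal X_i\ge2$, or the graph is undirected with unit weights.*

*Proof.* Let $\mathcal Z=\{h:[(0,h)]_i=0\}$. By Lemma 2, $\mathcal Z\cap\mathcal U_i=\{0\}$, which gives the first claim.

For the second claim, it suffices that $\bigcup_{t\ge0}e^{-D_it}\mathcal Z$ is a null set. This holds if $\mathcal Z$ has codimension at least two or is $D_i$-invariant. Put $g_p=\sum_ja_{ij}a_{jp}$ for $p\in\mathcal H_i$. Then $g^Tv_i=b_i>0$ and

$$C_iG_i(0,h)=-(g^T\otimes F^2)h.$$

So the codimension of $\mathcal Z$ is at least $\max\{\operatorname{rank}F,\dim\mathcal X_i\}$.

It remains to treat an undirected graph with unit weights for which $\mathcal Z$ is a hyperplane. Then $\ker F=\ker\ell$ for a nonzero row $\ell$, and $\mathcal Z=\ker(g^T\otimes\ell)$. If $F\xi=0$, then $v_i\otimes\xi\in\mathcal Z$, and (8) gives $v_i\otimes A_i\xi\in\mathcal Z$. So $\ker F$ is $A$-invariant. Hence $\ell A=a\ell$ and $\ell F=\varphi\ell$ for scalars $a$ and $\varphi\ne0$.

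Let $g^Tu=0$ and $\ell\xi=1$. Since $u\otimes\xi\in\mathcal Z$,

$$0=\ell\,C_iG_i^r(0,u\otimes\xi)=\varphi\,a_i^*\big((a+\alpha)I+\varphi M_i\big)^r(0,u),\qquad r\ge0.$$

The inverse of $M_i$ is a polynomial in $M_i$, so $a_i^*M_i^{-1}(0,u)=0$. For an undirected graph, $\mathbf 1^TM_i=Na_i^*$, and therefore $\mathbf 1^Tu=0$. Thus $g$ is parallel to $\mathbf 1$.

With unit weights, $g=\mathcal L_i\mathbf 1$. So $g$ is an eigenvector of the symmetric matrix $\mathcal L_i$, and $g^T\otimes\ell$ is a left eigenvector of $D_i$. Hence $\mathcal Z$ is invariant. ∎

**Remark 3.** Suppose that each agent initializes its hidden coordinates at zero, or by any measurable function of its own and its in-neighbors' initial states. In the three cases of Lemma 3, Fubini's theorem shows that all $w_i$ are regular for almost every $x(0)$.

**Lemma 4.** *There is $\delta_0\in(0,1)$ with the following property. If $\sigma_j\le\delta_0$ on $[0,T)$ for all $j\in\mathcal N_i$, then on $[0,T)$*

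$$\|y_{ij}(t)\|\le\kappa\,\sigma_j(t)\big(1+\|h_i(t)\|\big). \tag{9}$$

*Proof.* Let $[0,t_1)\subseteq[0,T)$ be the maximal interval on which $\|y_i\|\le1+\|h_i\|$. There, $\|\dot z_i\|\le\kappa(1+\|h_i\|)$ between events. For small $\delta_0$, the quantity $1+\|h_i\|$ therefore changes by at most a factor of two in time $\delta_0$.

Integrating $\dot y_{ij}$ from the last event of $j$ gives (9) on $[0,t_1)$. For small $\delta_0$, this implies $\|y_i\|\le\frac12(1+\|h_i\|)$. Jumps do not increase $\|y_i\|$, so $t_1=T$. ∎

The last lemma provides a Lyapunov function that no overwriting can increase. Such block-diagonal functions are standard in reset control [14]. What is needed here is one whose decay rate is arbitrarily close to $\mu$.

**Lemma 5.** *Let $\mathcal G$ be arc-transitive of degree $d$ and not complete. Then $\mu\le\lambda_2\le d$, and $\mu<\lambda_2$ unless $\mathcal G$ is complete multipartite. For each $\mu'<\mu$ there is $Q=\operatorname{diag}(I_d,Q_H)>0$, with blocks indexed by $\mathcal N_i$ and $\mathcal H_i$, such that*

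$$QM_i+M_i^TQ\ge2\mu'Q. \tag{10}$$

*Proof.* A test vector with entries $1,-1$ at two nonadjacent nodes gives $\lambda_2\le d$. If $\mathcal G$ is not complete multipartite, it has an edge and a third node adjacent to neither endpoint. The entries $1,1,-2$ at these nodes give $\lambda_2<d$.

Choose an eigenvector $\phi$ for $\lambda_2$ with $\phi_i=1$, and average it over the automorphisms fixing $i$. Then $\phi=1-\lambda_2/d\ge0$ on $\mathcal N_i$. Its negative part $\phi_-$ is nonzero and supported in $\mathcal H_i$, and

$$\phi_-^T\mathcal L\phi_-=\lambda_2\|\phi_-\|^2+\phi_-^T\mathcal L\phi_+,\qquad \phi_-^T\mathcal L\phi_+\le0.$$

Hence $\mu\le\lambda_2$. If equality holds, then $\phi_-$ is an eigenvector of $\mathcal L_i$ and $\phi_-^T\mathcal L\phi_+=0$. By the path argument of Lemma 2, the support of $\phi_-$ is adjacent to $\mathcal N_i$. So $\phi$ vanishes on $\mathcal N_i$, that is, $\lambda_2=d$. This proves the first assertion.

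Let $\mathcal E\subseteq\mathbb R^{N-1}$ consist of the vectors invariant under the automorphisms fixing $i$. Both $\mathcal E$ and $\mathcal E^\perp$ are $M_i$-invariant, and each is the direct sum of its parts on $\mathcal N_i$ and $\mathcal H_i$. It suffices to construct $Q$ on each of them.

For $u\in\mathcal E^\perp$ we have $a_i^*u=\mathbf 1^Tu=0$. Thus $u^TM_iu=u^T\mathcal L_{-i}u\ge\lambda_2\|u\|^2$, and we take $Q=I$ there.

A vector of $\mathcal E$ has the form $u=(y\mathbf 1/\sqrt d,\ h)$ with $y\in\mathbb R$. Put $f=\mathcal L_i\mathbf 1/\sqrt d$. The equation $\dot u=-M_iu$ becomes

$$\dot y=-\big(1+d+f^T\mathcal L_i^{-1}f\big)y+f^Th,\qquad \dot h=-\mathcal L_ih+(I-d\mathcal L_i^{-1})fy.$$

Expand $h$ and $f$ in an orthonormal basis of invariant eigenvectors of $\mathcal L_i$, with eigenvalues $\nu_k\ge\mu$. Define $V=u^TQu=y^2+\sum_k\pi_kh_k^2$, where

$$\pi_k=\frac{\nu_k}{|\nu_k-d|}\quad\text{if }\nu_k\ne d,\qquad \pi_k=\frac d{d-\mu'}\quad\text{if }\nu_k=d.$$

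Then

$$-\tfrac12\dot V-\mu'V=(1+d-\mu')y^2+\sum_k\Big[\frac{f_k^2y^2}{\nu_k}-\epsilon_kf_kyh_k+\pi_k(\nu_k-\mu')h_k^2\Big],$$

where $\epsilon_k=1+\pi_k(1-d/\nu_k)$. If $\nu_k<d$, then $\epsilon_k=0$. If $\nu_k\ge d$, then $\epsilon_k\in\{1,2\}$ and $\pi_k(\nu_k-\mu')\ge\nu_k$. Every bracket is therefore nonnegative, which proves (10). ∎

## 4 Analysis of the number of events

The first theorem determines when a storm is possible.

**Theorem 1.** *Consider the protocol (1)–(3) under Assumptions 1 and 2.*

*(i) Suppose that $\gamma_i>0$ and $w_i$ is regular for every $i$. Then there is $c^*>0$, depending on the $w_i$, such that the solution is a storm for all $0<c_1<c^*$. Moreover, for every $i$,*

$$\lim_{t\to\infty}\frac{\ln\|\hat\theta_i(t)-\theta_i(t)\|}{t}=\gamma_i-\alpha,\qquad \liminf_{T\to\infty}\frac{\ln E_i(T)}{T}\ge\frac{\gamma_i}{2}. \tag{11}$$

*(ii) If $\gamma_i<0$ for some $i$, then no solution is a storm, whatever the initial data and $c_1$.*

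*Proof.* (Sufficiency) The following choices are made for each agent, and the index $i$ is dropped. Take $0<\rho_2<\rho_1<\gamma$ with $\rho_2$ larger than the real parts of the nondominant eigenvalues of $D$. There are inner-product norms $|\cdot|$ on the two spectral subspaces such that $\dot h=Dh+\psi$ implies, almost everywhere,

$$\tfrac{d}{dt}|h^u|\ge\rho_1|h^u|-\kappa\|\psi\|,\qquad \tfrac{d}{dt}|h^s|\le\rho_2|h^s|+\kappa\|\psi\|. \tag{12}$$

By Lemma 2 and compactness, there are $\chi\in(0,1)$ and $\omega>0$ such that $[(0,h)]\ge3\omega\|h\|$ on the cone

$$\mathcal C=\{h:|h^s|\le\chi|h^u|\}.$$

Since $w^u\ne0$, there is $T_0$ with $e^{DT_0}w$ in the interior of $\mathcal C$. By regularity, $\omega$ can be decreased so that the same inequality holds for $h=e^{Dt}w$, $0\le t\le T_0$.

Below, $\delta\le\delta_0$ is chosen small, and then $c_1$ is chosen small depending on $\delta$. Let $[0,T^*)$ be the maximal interval on which the ages of all agents are at most $\delta$. On this interval, (4) and Lemma 4 give

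$$\dot h=Dh+\psi,\qquad \|\psi\|\le\kappa(1+\|y\|),\qquad \|y\|\le\kappa\delta(1+\|h\|). \tag{13}$$

By Gronwall's inequality, $c_1h(t)-e^{Dt}w=O(\delta+c_1)$ uniformly on $[0,T_0]\cap[0,T^*)$. On this set, $[(0,h)]\ge2\omega\|h\|$, and $c_1\|h\|$ has a positive lower bound independent of $\delta$ and $c_1$. If $T_0<T^*$, then also $h(T_0)\in\mathcal C$ and $|h^u(T_0)|>1/\delta$.

As long as $h\in\mathcal C$ and $|h^u|\ge1/\delta$, we have $\|\psi\|\le\kappa\delta|h^u|$. With $\varrho=|h^s|/|h^u|$, inequality (12) gives

$$\tfrac{d}{dt}\ln|h^u|\ge\rho_1-\kappa\delta\ge\rho_2,\qquad \dot\varrho\le-(\rho_1-\rho_2)\varrho+\kappa\frac{\|\psi\|}{|h^u|}. \tag{14}$$

For small $\delta$, the last bound is negative near $\varrho=\chi$. So both conditions persist until $T^*$. Together with (13), this shows that on all of $[0,T^*)$

$$[z]\ge\omega\|h\|,\qquad \|h(t)\|\ge c_0e^{\rho_2t}/c_1,$$

where $c_0>0$ does not depend on $\delta$ or $c_1$. By (6), every event at a time $t<T^*$ satisfies

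$$\min\{\tau,1\}^q\le\frac{\kappa c_1}{\omega c_0}e^{-\rho_2t}. \tag{15}$$

For small $c_1$, this gives $\tau\le\delta/2$ for every agent. If $T^*$ were finite, all ages would be at most $\delta/2$ just before $T^*$. They would then remain at most $\delta$ until $T^*+\delta/2$, a contradiction. Thus $T^*=\infty$, and (15) shows that the solution is a storm.

Lemma 4 now gives $y=o(\|h\|)$ and $\psi=o(\|h\|)$. By (14), $\varrho\to0$. Writing $h^u=v\otimes\xi$, we obtain

$$z(t)=(0,v\otimes\xi(t))+o(\|h(t)\|),\qquad \dot\xi=A_i\xi+o(\|\xi\|). \tag{16}$$

For every $\varepsilon>0$, there is an inner-product norm on $\mathcal X_i$ in which the logarithmic growth rate of $\dot\xi=A_i\xi$ lies within $\varepsilon$ of $\gamma$. Hence $t^{-1}\ln\|z(t)\|\to\gamma$, which is the first part of (11).

By (8) and (16), uniformly for $0\le s\le1$,

$$CGz(T+s)=-bF^2e^{A_is}\xi(T)+o(\|h(T)\|). \tag{17}$$

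By Lemma 2 and analyticity, $\max_{0\le s\le1}\|F^2e^{A_is}\xi\|$ is a norm on $\mathcal X_i$. The function under the maximum has Lipschitz constant at most $\kappa\|\xi\|$. So for large $T$, the interval $[T,T+1]$ has a subinterval of fixed length on which $\|CGz\|\ge\|h(T)\|/\kappa$.

Its first half contains an event, because the ages tend to zero. By (6) with $r=1$, each event in the subinterval is followed by another within time $\kappa\|h(T)\|^{-1/2}$. The subinterval therefore contains at least $\|h(T)\|^{1/2}/\kappa$ events. This completes the proof of (11).

(Necessity) Suppose that $D_i$ is Hurwitz and that the solution is a storm. Let $Y(t)=\sup_{[0,t]}\|y_i\|$. By (4),

$$\sup_{[0,t]}\|h_i\|\le\kappa\big(1+\|h_i(0)\|+Y(t)\big).$$

Integrating each $\dot y_{ij}$ from the last event of $j$ gives

$$\|y_i(t)\|\le\kappa\max_j\sigma_j(t)\,\big(1+\|h_i(0)\|+Y(t)\big).$$

Eventually $\kappa\max_j\sigma_j\le1/2$, so $Y$ and $z_i$ are bounded. By Lemma 1, agent $i$ has a positive minimum inter-event time, which contradicts $\sigma_i\to0$. ∎

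The exponent $\gamma_i/2$ is not always the true one. The next theorem shows that a quieter neighbor can make an agent broadcast more often.

**Theorem 2.** *In the situation of Theorem 1(i), let $F$ be injective on every $\mathcal X_i$. Suppose that either all $\gamma_i$ are equal, or $\beta_{ij}>0$ for all $i$ and all $j\in\mathcal N_i$. Then $T^{-1}\ln E_i(T)\to r_i$, where the $r_i$ are defined in increasing order of $\gamma_i$ by*

$$r_i=\max\Big(\{\gamma_i/2\}\cup\{\gamma_i-r_j:\ j\in\mathcal N_i,\ \gamma_j<\gamma_i\}\Big). \tag{18}$$

The injectivity holds if $F$ is invertible or, by Lemma 2, if $\dim\mathcal X_i=1$. The positivity holds if $\mathcal H_i$ induces a strongly connected subgraph and every $j\in\mathcal N_i$ receives from some node of $\mathcal H_i$.

*Proof.* All times are taken large. Put $H_i=\|h_i\|$. By (16), $H_i$ changes by a bounded factor on unit intervals, and $H_i(T)=e^{\gamma_iT+o(T)}$. Let $\Delta_i(T)$ be the number of events of agent $i$ in $[T,T+1)$, and put

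$$m_i(T)=\int_T^{T+1}\sigma_i(t)\,dt.$$

Write $f\preceq e^{rT}$ if $f(T)\le e^{rT+o(T)}$. Three estimates are needed.

First, injectivity and (17) give $\|C_iG_iz_i\|\ge H_i/\kappa$. By (6), consecutive events $t$ and $t+\tau$ of agent $i$ satisfy

$$\tau^2H_i(t)\le\kappa,\qquad\text{so that}\qquad m_i\preceq e^{-\gamma_iT/2}. \tag{19}$$

Second, $C_iz_i$ depends only on $y_i$. Hence (7), (9) and $\tau\to0$ give

$$1\le\kappa H_i(t)\Big(\tau^2+\tau\sum_{j\in\mathcal N_i}\sigma_j(t)\Big).$$

Here $\tau^2=2\int_t^{t+\tau}\sigma_i$. If $j$ has no event in $(t,t+\tau]$, then $\tau\sigma_j(t)\le\int_t^{t+\tau}\sigma_j$. Otherwise we use

$$\tau\sigma_j(t)\le\frac{\tau^2}2+\frac{\sigma_j(t)^2}2=\frac{\tau^2}2+\int_{t-\sigma_j(t)}^t\sigma_j.$$

For fixed $j$, the intervals $[t-\sigma_j(t),t]$ arising in this second case are disjoint. Summing over the events of $i$ in $[T,T+1)$ gives

$$\Delta_i(T)\le\kappa H_i(T)\sum_{j\in\mathcal N_i\cup\{i\}}\int_{T-1}^{T+2}\sigma_j. \tag{20}$$

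Third, suppose that all $\beta_{ij}$ are positive. Integrating $\dot y_{ij}$ from the last event of $j$, and using (8) and (16), gives

$$C_iz_i(t)=-\sum_{j\in\mathcal N_i}a_{ij}\sigma_j(t)\big(\beta_{ij}F^2\xi(t)+o(H_i(t))\big).$$

The leading terms point in the same direction. So $\|C_iz_i\|\ge H_i\sigma_j/\kappa$ for each $j\in\mathcal N_i$. By (6) with $r=0$ and by (19), for $t\le s<t+\tau$,

$$\sigma_i(s)\sigma_j(s)\le\tau\big(\sigma_j(t)+\tau\big)\le\kappa/H_i(t).$$

The interval $[T,T+1)$ splits into at most $\Delta_j(T)+1$ pieces on which $\sigma_j$ has slope one. Therefore

$$m_i\le(\Delta_j+1)\int_0^1\min\Big\{1,\frac{\kappa}{H_iu}\Big\}\,du\le\kappa(\Delta_j+1)\frac{\ln H_i}{H_i}, \tag{21}$$

with all quantities evaluated at $T$.

We now prove $\Delta_i\preceq e^{r_iT}$ and $m_i\preceq e^{-r_iT}$ by induction in increasing order of $\gamma_i$. For neighbors with $\gamma_j<\gamma_i$, both bounds are already known. For the other neighbors and for $j=i$, (19) gives $m_j\preceq e^{-\gamma_iT/2}$. So (20) gives the bound on $\Delta_i$, while (19) and (21) give the bound on $m_i$. If all $\gamma_i$ are equal, (21) is not used.

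Finally, the Cauchy–Schwarz inequality gives $2m_i(\Delta_i+1)\ge1$. Hence $\Delta_i(T)=e^{r_iT+o(T)}$, and the claim follows because $r_i>0$. ∎

Theorem 1(ii) does not exclude short inter-event times for some of the agents. On arc-transitive graphs these can be excluded as well.

**Theorem 3.** *Let Assumption 1 hold, let $\mathcal G$ be arc-transitive, and put $A_\mu=A+\mu F+\alpha I$.*

*(i) Suppose that there is $P>0$ with*

$$PF=F^TP\le0,\qquad PA_\mu+A_\mu^TP<0. \tag{22}$$

*Then every solution has a positive minimum inter-event time. After a transient, the inter-event times exceed a positive constant that does not depend on the initial data or on $c_1$.*

*(ii) Let $F=-kI$ with $k>0$, and put $\alpha^*=k\mu-\Lambda(A)$. If $\alpha<\alpha^*$, the conclusion of (i) holds. If $\alpha>\alpha^*$, then for almost all initial errors and all sufficiently small $c_1$ the solution is a storm, and*

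$$\lim_{T\to\infty}\frac{\ln E_i(T)}{T}=\frac{\alpha-\alpha^*}{2}\qquad\text{for every } i.$$

*Unless $\mathcal G$ is complete multipartite, $\alpha^*$ is strictly smaller than the bound $k\lambda_2-\Lambda(A)$ imposed on $\alpha$ in [6].*

*Proof.* (i) Choose $\mu'<\mu$ such that (22) still holds with $A_{\mu'}$ in place of $A_\mu$. Take $Q$ from Lemma 5, and let $V=z_i^T(Q\otimes P)z_i$. An event of $j\in\mathcal N_i$ decreases $V$ by $y_{ij}^TPy_{ij}$. By (10) and (22),

$$\begin{aligned}
(Q\otimes P)G_i+G_i^T(Q\otimes P)&=Q\otimes(PA+A^TP+2\alpha P)+(QM_i+M_i^TQ)\otimes PF\\
&\le Q\otimes(PA_{\mu'}+A_{\mu'}^TP)<0.
\end{aligned}$$

By (4), $\dot V\le-V/\kappa+\kappa$ between events. So $z_i$ is bounded and $\limsup_{t\to\infty}\|z_i\|\le\kappa$. Both claims follow from (7).

(ii) Here $\gamma_i=\Lambda(A_\mu)=\alpha-\alpha^*$ for all $i$. If this number is negative, any Lyapunov matrix of $A_\mu$ satisfies (22). If it is positive, Assumption 2 holds by Remark 2, and the claim follows from Lemma 3 and Theorems 1 and 2. The last statement follows from Lemma 5. ∎

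For a stabilizable pair $(A,B)$ on a noncomplete arc-transitive graph, the Riccati design of [6] can thus be made safe as follows.

**Step 1.** Solve $A^TP+PA-PBB^TP+I=0$ for $P>0$.

**Step 2.** Take $K=-cB^TP$ with $c\ge1/(2\mu)$. The gain is now governed by $\mu$ instead of $\lambda_2$.

**Step 3.** Take $0<\alpha<1/(2\|P\|)$.

For every $\lambda\ge\mu$, these choices give $P(A+\lambda F)+(A+\lambda F)^TP\le-I$. Hence Assumption 1 and (22) hold.

**Remark 4.** On any graph satisfying Assumption 1, one can instead change the update, using the standard projection in a Lyapunov metric. Let $S_iG_i+G_i^TS_i=-I$, and let $J$ select block $j$. Replace the overwriting in (3) by

$$\hat\theta_i:=\hat\theta_i+S_i^{-1}J^T(JS_i^{-1}J^T)^{-1}(x_i-x_j-\hat\theta_{ij}).$$

This applies an $S_i$-orthogonal projection to $z_i$. The proof of Theorem 3(i), with $V=z_i^TS_iz_i$, then gives a positive minimum inter-event time without any additional transmitted data.

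## 5 Examples

The following conclusions are consequences of the theorems and do not rely on simulation. Hidden coordinates are initialized at zero. Statements about storms hold for almost every $x(0)$ and all sufficiently small $c_1$.

**Example 1.** Consider single integrators, $A=0$ and $F=-1$, on an undirected ring with $N\ge5$ and unit weights. Then

$$\alpha^*=\mu=2-2\cos\frac{\pi}{N-2},\qquad \lambda_2=2-2\cos\frac{2\pi}{N}.$$

Table 1 compares the two predictors for $N=5$. As $N\to\infty$, $\mu/\lambda_2\to1/4$, so storms occupy asymptotically three quarters of the admissible range of $\alpha$.

*Table 1: Events per agent up to time $T$ on a ring of five integrators*

| Decay rate | Open-loop predictor [4] | Closed-loop predictor [6] |
|---|---|---|
| $0<\alpha<1$ | $O(T)$ | $O(T)$ |
| $1<\alpha<(5-\sqrt5)/2$ | $O(T)$ | $e^{(\alpha-1)T/2+o(T)}$ |

**Example 2.** The simulation in [6] uses

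$$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad K=\begin{bmatrix}-2.2&-1.1\end{bmatrix},\qquad \alpha=0.4.$$

Here $F^2=-3.3F$. The matrix $A+\lambda F+\alpha I$ has trace $0.8-3.3\lambda$ and determinant $1.16-0.22\lambda$, so it is Hurwitz for $8/33<\lambda<58/11$.

On the undirected ring of twelve agents with unit weights, $[\lambda_2,\lambda_N]=[2-\sqrt3,4]$. Thus Assumptions 1 and 2 hold. However, $\mu=2-2\cos(\pi/10)\approx0.0979$, and so $\gamma_i=0.4-1.65\mu>0.238$. By Theorem 1, every agent has more than $e^{0.119T}$ events for large $T$.

**Example 3.** Consider scalar agents with $A=a>0$ and $F=-k$, on an undirected $d$-regular graph with unit weights, $N>d+1$ and $k\lambda_2>a$. The test vector $\mathbf 1$ gives

$$\mu_i\le\frac{d(d-1)}{N-d-1},$$

a familiar bound for grounded Laplacians [15]. For fixed $a$, $k$ and $d$, every sufficiently large such graph therefore has $k\mu_i<a$ for all $i$. Every admissible $\alpha$ then produces a storm. By (11), the predictors diverge at the rates $a-k\mu_i$ while the agents reach consensus.

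## 6 Conclusion

This paper has studied the long-run communication cost of consensus based on a closed-loop predictor. Frequent overwriting replaces the stable predictor dynamics by their hidden block. If that block decays more slowly than the threshold for every agent, the resulting errors can keep the overwriting frequent forever. Under the stated assumptions this produces exponentially many events, where an open-loop predictor needs only linearly many. For arc-transitive graphs and $BK=-kI$, the transition is at $\alpha=k\mu-\Lambda(A)$. The boundary case $\min_i\gamma_i=0$, and storms confined to part of a general graph, are not settled here.
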